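# Interpretive Efficiency: Exact and Optimal Control by Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpretive Efficiency is the fraction of a task score that survives a channel $Z=\varphi(X)$. Katende bounded it by multiples of $\rho=I(Z;Y)/I(X;Y)$, assuming that the score is calibrated to mutual information. For scores given by a strictly convex function of the posterior, we remove that assumption and determine the exact range of the efficiency at every value of $\rho$. We also give a necessary and sufficient condition for the local Fisher formula to hold uniformly over channels. We then control $\rho$ itself. With $k$ labels, $M$ channel values and $I(X;Y)$ below an absolute constant, the best guarantee valid for all tasks is
$$\frac{\rho}{1-\rho}\asymp\Bigl(1+\frac{M}{\log(1/I(X;Y))}\Bigr)^{2/(k-1)}-1,$$
with absolute constants. This disproves a conjecture of Bhatt, Nazer, Ordentlich and Polyanskiy for every $k\ge3$.

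## 1 Introduction

We ask how much of what the data say about a label survives an interpretive channel $\varphi$. Katende [1] measures this by the Interpretive Efficiency $E(\varphi)$, a task score divided by a reference score. The main theorem there [1, Theorem 1] assumes that both scores are comparable to mutual information and concludes that
$$a\rho(\varphi)\le E(\varphi)\le b\rho(\varphi)+\varepsilon,\qquad \rho(\varphi)=\frac{I(Z;Y)}{I(X;Y)}.\tag{1.1}$$
The constants come from the assumption, and when $a<1$ the lower bound stays away from $1$ even for a lossless channel. When the score is mutual information itself, (1.1) is an identity and does not say how efficient a simple channel can be. The companion Fisher result [1, Theorem 2] assumes a quadratic expansion separately for every channel.

Earlier work addresses parts of these questions. Painsky and Wornell [3] bound Bregman divergences by relative entropy through a comparison of Hessians. Harremoës and Vajda [4] determine the joint range of two unnormalized $f$-divergences. Local expansions of $f$-divergences are classical [8, Chapter 7], as is the preservation of regularity under a fixed statistic [7].

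For channels with $M$ values and labels with $k$ values, the worst additive loss of information has order $M^{-2/(k-1)}$ for fixed $k$ [10, 11]; see also [12]. This says little about $\rho$ when $I=I(X;Y)$ is small. The best bounds on $\rho$ that we know are those of Bhatt, Nazer, Ordentlich and Polyanskiy [2]. For $k=2$, they show that order $\log(1/I)$ values are necessary and sufficient to keep a constant fraction. Pensia, Jog and Loh [9] prove analogues for divergences between two distributions. For $k\ge3$, the construction in [2] uses roughly $(\log(k/I))^{\eta(k-1)}$ values to keep a fraction $\eta$. Conjecture 1 of [2] asserts that order $(\log(1/I))^{k-1}$ values are necessary for some $\eta<1$.

This paper makes three contributions. First, Theorem 1 replaces (1.1) by the exact range of $E$ given $\rho$, for posterior scores and without a calibration hypothesis. Second, Theorem 2 shows that for $f$-divergence scores the channelwise hypothesis of the Fisher result is redundant, and that the conclusion is uniform over channels. Third, Theorem 3 determines the worst-case efficiency of the best $M$-valued channel, up to absolute constants in its odds. The correct power of $\log(1/I)$ is one for every $k$ and every $\eta<1$.

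### 1.1 Setup and Axioms

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\operatorname{odds}(t)=t/(1-t)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *task* is a pair $(X,Y)$ with $Y\in\{1,\dots,k\}$ and $I=I(X;Y)>0$. The prior $\mu$ of $Y$ has full support, and the space of $X$ is arbitrary. A *channel* $\varphi$ produces $Z$ from $X$, possibly at random. The posterior vectors of $Y$ given $X$ and given $Z$ are $p_X$ and $p_Z=\mathbb E[p_X\mid Z]$.

Fix a compact convex subset $K$ of the probability simplex that contains a neighbourhood of $\mu$ in the simplex. It may be the whole simplex. Let $\mathcal T(\mu,K)$ be the class of tasks with prior $\mu$ and $p_X\in K$ almost surely.

**Definition 1 (Posterior scores).** Let $G:K\to\mathbb R$ be continuous, strictly convex, and differentiable at $\mu$. Set
$$\mathcal S(Z)=\mathbb E\,G(p_Z)-G(\mu),\qquad E(\varphi)=\frac{\mathcal S(Z)}{\mathcal S(X)}.$$

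This is the ratio form of [1] at the population level, with the identity channel as reference. If $-G$ is the Bayes risk of a strictly proper loss, then $\mathcal S$ is the reduction in risk. If $G(p)=\sum_j\mu_jf(p_j/\mu_j)$, it is an $f$-information. Jensen's inequality gives the four non-asymptotic axioms of [1]: boundedness, Blackwell monotonicity, data processing and invariance.

## 2 Theoretical Framework and Main Results

We first describe the curvature constants of a score. We then compare efficiency with mutual information and Fisher information, and finally treat channels with finitely many values. Each theorem is followed by a sketch, and the appendices contain the complete proofs.

### 2.1 Basic Properties of Posterior Scores

Write
$$A(p)=G(p)-G(\mu)-\langle\nabla G(\mu),p-\mu\rangle,\qquad B(p)=\mathrm{KL}(p\|\mu),$$
so that $\mathcal S(Z)=\mathbb EA(p_Z)$ and $I(Z;Y)=\mathbb EB(p_Z)$. For a nonconstant $K$-valued random vector $Q$, let
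$$\chi(Q)=\frac{\mathbb EA(Q)-A(\mathbb EQ)}{\mathbb EB(Q)-B(\mathbb EQ)}.$$
Define four numbers in $[0,\infty]$:
$$\alpha=\inf_{p\ne\mu}\frac{A(p)}{B(p)},\qquad\beta=\sup_{p\ne\mu}\frac{A(p)}{B(p)},\qquad\lambda=\inf_Q\chi(Q),\qquad\Lambda=\sup_Q\chi(Q).$$
The Hessian of $B$ is the Fisher metric $\sum_jv_j^2/p_j$. If the Hessian of $G$ lies between $m$ and $m'$ times this metric, Jensen's inequality gives $m\le\lambda\le\Lambda\le m'$, as in [3].

Call a pair $(P,Q)$ of $K$-valued random vectors a *posterior pair* if $\mathbb EP=\mu$ and $\mathbb E[Q\mid P]=P$.

**Proposition 1 (Realization and ordering).** Every posterior pair with nonconstant $Q$ equals $(p_Z,p_X)$ for some task in $\mathcal T(\mu,K)$ and some deterministic channel. Moreover, $\lambda\le\alpha\le\beta\le\Lambda$.

*Proof.* Take $X=(P,Q)$, draw $Y$ from $Q$, and let $Z=P$.

For the inequalities, let $Q$ equal $p\neq\mu$ with probability $\epsilon$, and $\mu-\frac{\epsilon}{1-\epsilon}(p-\mu)$ otherwise. Both $A(q)$ and $B(q)$ are $o(|q-\mu|)$ near $\mu$. Hence $\chi(Q)\to A(p)/B(p)$ as $\epsilon\to0$. ∎

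### 2.2 Relationships to Information Measures

By strict convexity, $E=0$ exactly when $\rho=0$, and $E=1$ exactly when $\rho=1$. It remains to treat $0<\rho<1$.

For continuous $F$ on $K$, let $\operatorname{cav}F(p)$ and $\operatorname{vex}F(p)$ be the supremum and infimum of $\mathbb EF(Q)$ over $K$-valued $Q$ with mean $p$. These are the concave and convex envelopes of $F$.

**Theorem 1 (Exact mutual information control).** Fix $\mu$, $K$ and $G$, and consider all tasks in $\mathcal T(\mu,K)$ and all channels.

(i) For $r\in(0,1)$, the values of $E(\varphi)$ that occur with $\rho(\varphi)=r$ form an interval. Its endpoints are
$$E_-(r)=\max\{t:\ \operatorname{cav}(tA-\nu rB)\le A-\nu B\text{ on }K\text{ for some }\nu\in\mathbb R\},$$
$$E_+(r)=\min\{t:\ \operatorname{vex}(tA-\nu rB)\ge A-\nu B\text{ on }K\text{ for some }\nu\in\mathbb R\}.$$

(ii) Whenever $0<\rho(\varphi)<1$,
$$\frac{\alpha}{\Lambda}\le\frac{\operatorname{odds}E(\varphi)}{\operatorname{odds}\rho(\varphi)}\le\frac{\beta}{\lambda},\tag{2.1}$$
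with $\alpha/\infty=0$ and $\beta/0=\infty$. Both constants are best possible for every $\mu$, $K$ and $G$.

*Sketch.* Posterior pairs can be mixed, so one multiplier $\nu$ removes the constraint $\rho=r$. Any splitting of any posterior can be inserted with small probability, which turns the resulting inequality into a pointwise one. This use of envelopes follows [5, 6]. For (ii), compare the retained and the lost parts of the two scores separately. ∎

The best calibration constants valid on $\mathcal T(\mu,K)$ with zero residual are $\alpha$ and $\beta$. When they are positive and finite, (1.1) reads $(\alpha/\beta)\rho\le E\le(\beta/\alpha)\rho$. This follows from (i) by taking $(t,\nu)=(\alpha r/\beta,\alpha)$ and $(\beta r/\alpha,\beta)$, for which the zero function separates the two sides.

Unlike (1.1), inequality (2.1) gives $1-E=O(1-\rho)$ whenever $\alpha/\Lambda>0$. It also shows that the two odds are uniformly comparable if and only if $0<\lambda\le\Lambda<\infty$.

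#### 2.2.1 Uniform Fisher–geometric expansion

In this subsection the observation has law $P_h$, with $h$ near $0$ in a Euclidean space. Let $\ell_h$ be the density of the part of $P_h$ that is absolutely continuous with respect to $P_0$. Let $\sigma_h$ be the mass of the singular part. Assume differentiability in quadratic mean:
$$\bigl\|\sqrt{\ell_h}-1-\tfrac12h^\top\dot\ell\bigr\|_{L^2(P_0)}=o(|h|),\qquad\sigma_h=o(|h|^2).$$
Assume also that $\mathcal I=\mathbb E_0[\dot\ell\dot\ell^\top]$ is positive definite. The projected Fisher information $\mathcal I_\varphi$ is the second-moment matrix of $\mathbb E_0[\dot\ell\mid Z]$.

Let $f$ be convex on $(0,\infty)$, with $f(1+x)=x^2+o(x^2)$ and $f(0)=f(0+)$. Let $\mathcal S_h(\varphi)$ be the $f$-divergence of the law of $Z$ under $P_h$ from its law under $P_0$. Thus
$$\mathcal S_h(\mathrm{id})=\mathbb E_0f(\ell_h)+f'(\infty)\sigma_h,$$
with $\infty\cdot0=0$. Put $E_h(\varphi)=\mathcal S_h(\varphi)/\mathcal S_h(\mathrm{id})$.

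**Theorem 2 (Uniform local efficiency).** As $h\to0$, the following are equivalent. The suprema run over all channels.

(a) $\mathcal S_h(\mathrm{id})=h^\top\mathcal Ih+o(|h|^2)$.

(b) $\sup_\varphi|\mathcal S_h(\varphi)-h^\top\mathcal I_\varphi h|=o(|h|^2)$.

(c) $\mathcal S_h(\mathrm{id})$ is finite for small $h$, and
$$\sup_\varphi\Bigl|E_h(\varphi)-\frac{h^\top\mathcal I_\varphi h}{h^\top\mathcal Ih}\Bigr|\to0.$$

All three hold if $f(t)$ is bounded by a multiple of $(\sqrt t-1)^2$.

*Sketch.* Condition (a) forces uniform integrability of $f(\ell_h)/|h|^2$. Conditional expectations preserve uniform integrability, whatever the channel. ∎

Condition (a) is the hypothesis on the reference score in [1, Theorem 2]. For these scores it implies the channelwise hypothesis of that theorem, even when the channel depends on $h$. The last assertion covers the Jensen–Shannon divergence, which is the mutual information with a balanced binary label.

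### 2.3 Optimal Efficiency with Finitely Many Values

A channel with $M$ values sorts the data into $M$ categories, so $M$ is a natural measure of how hard it is to inspect. Put
$$d=k-1,\qquad L=\log(e+1/I),\qquad\Gamma=\Bigl(1+\frac ML\Bigr)^{2/d}-1.$$

**Theorem 3 (Optimal efficiency).** There are absolute constants $c,C>0$ such that the following hold for every $k\ge2$.

(i) For every task and every $M\ge2$, some deterministic channel with at most $M$ values satisfies
$$\operatorname{odds}\rho(\varphi)\ge c\,\Gamma.$$

(ii) For every $b\in(0,1/1152]$ there is a task with $I=b$, uniform prior, and posteriors in $K_0=\{p:\frac1{2k}\le p_j\le\frac3{2k}\text{ for all }j\}$, with the following property. For every $M\geq2$, every channel with at most $M$ values satisfies
$$\operatorname{odds}\rho(\varphi)\le C\,\Gamma.$$

For large $M$, part (i) comes from an explicit construction.

**Proposition 2 (Hellinger shells).** For every task and every integer $n\ge1$, some deterministic channel with at most $4L\,9^kn^{k-1}$ values has $\rho\ge1-20/n^2$.

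*Sketch of both results.* Record the Hellinger distance from $p_X$ to $\mu$ up to a factor of two. Then round $\sqrt{p_X}$ on a grid whose mesh is proportional to that distance. All coordinates share one scale, so the factor $L$ is paid only once. For small $M$, use a few informative labels or a few Gaussian directions. The hard task spreads its information over order $L$ scales, and each channel value can serve only boundedly many of them. ∎

Geometrically spaced scales are used for binary problems in [2, 9], and square-root coordinates appear in [10, 12]. Restricting to a subset of labels and merging cells are devices from [2].

**Corollary 1 (General scores).** For every posterior score with $\alpha/\Lambda>0$, the channel of Theorem 3(i) satisfies $\operatorname{odds}E\ge c(\alpha/\Lambda)\Gamma$. On the task of Theorem 3(ii), every channel with at most $M$ values satisfies $\operatorname{odds}E\le C(\beta/\lambda)\Gamma$, with $\beta$ and $\lambda$ computed on $K_0$.

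*Proof.* Combine Theorem 3 with (2.1). ∎

The *information distillation function* $\mathrm{ID}_M(k,b)$ of [2] is the infimum, over tasks with $I\ge b$, of the supremum of $I(Z;Y)$ over $M$-valued channels. Conjecture 1 of [2] asserts that for each $k\ge3$ there are $\eta\in(\frac{k-2}{k-1},1)$ and $c_k>0$ such that, for all small $b$,
$$M<c_k(\log(1/b))^{k-1}\quad\Longrightarrow\quad\mathrm{ID}_M(k,b)<\eta b.$$

**Corollary 2 (Information distillation).** For all $k,M\ge2$ and $0<b\le1/1152$,
$$c\,\Gamma\le\operatorname{odds}\bigl(\mathrm{ID}_M(k,b)/b\bigr)\le C\,\Gamma,$$
where $\Gamma$ is evaluated at $I=b$. The conjecture is false for every $k\ge3$.

*Proof.* Since $\Gamma$ increases with $I$, Theorem 3 gives the two bounds. Given any $\eta<1$, apply Proposition 2 with $n=\lceil\sqrt{20/(1-\eta)}\,\rceil$. It gives $\mathrm{ID}_M(k,b)\ge\eta b$ with $M=O_{k,\eta}(\log(1/b))$. For $k\ge3$ and small $b$, this $M$ is below $c_k(\log(1/b))^{k-1}$. ∎

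Theorem 3 also improves the binary case. For $M\ge L$, the relative loss $O(L/M)$ in [2, Theorem 1] becomes $O((L/M)^2)$, and this order is optimal.

## 3 Minimal Synthetic Examples

**Example 1 (Brier score with a balanced binary label).** Let $G(p)=|p|^2$ on the whole simplex, and write $p=(\frac{1+x}2,\frac{1-x}2)$. Then
$$A=\frac{x^2}2,\qquad B=\sum_{n\ge1}\frac{x^{2n}}{2n(2n-1)},\qquad\frac{A''}{B''}=1-x^2.$$
Hence $\alpha=1/(2\log2)$ and $\beta=\Lambda=1$. We claim that
$$E_-(r)=\frac{r}{r+2(1-r)\log2}.$$
The lower bound is (2.1). For the reverse inequality, let $x=\pm1$ with probability $\epsilon$ and $x=\pm\delta$ otherwise, with symmetric signs. Let the channel merge the two weak outcomes, and choose $\epsilon$ so that $\rho=r$. The ratio of odds is $B(\delta)/(\delta^2\log2)$, which tends to $\alpha$ as $\delta\to0$.

At $\rho=0.99$ the exact guarantee is about $0.986$. The linear bound $(\alpha/\beta)\rho$ gives about $0.714$.

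**Example 2 (Failure of the Fisher formula).** Let $P_0=\mathcal N(0,1)$ and
$$P_h=(1-|h|^3)\,\mathcal N(h,1)+|h|^3\,\mathcal N(1/|h|,1).$$
The contamination has mass $o(h^2)$, so the family is differentiable in quadratic mean. Data processing with the event $\{X>1/|h|\}$ gives $\mathrm{KL}(P_h\|P_0)\ge(\frac14-o(1))|h|$. The sign channel has divergence $O(h^2)$, so its relative-entropy efficiency tends to $0$, although its Fisher ratio is $2/\pi$. Condition (a) of Theorem 2 is therefore not automatic.

## 4 Discussion

Theorem 3 shows that the worst case is governed by $M/L$, the number of categories available per scale of evidence. For $M\le L$, the guaranteed efficiency has order $M/(kL)$. It then grows like $k^{-1}\log(1+M/L)$ until $M/L$ is exponential in $k$. Beyond that point the relative loss has order $(L/M)^{2/(k-1)}$.

The results have limits. Theorem 1 concerns posterior scores, whereas [1] allows any score that satisfies its calibration hypothesis. Theorem 3(ii) requires $I$ to be below an absolute constant, and none of the absolute constants has been optimized. All statements are at the population level, and the channels we construct use the true posterior.

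## 5 Conclusion

For posterior scores, the information ratio confines Interpretive Efficiency to an interval that can be described exactly. For divergence scores, one condition on the reference decides whether the Fisher formula holds uniformly. For any fixed number of labels, $O(\log(e+1/I))$ categories retain any prescribed fraction of the information below one.

## Appendix A. Proofs of Section 2.2

### A.1 Proof of Theorem 1

**Part (i).** A mixture of the laws of two posterior pairs is again the law of a posterior pair. If both have information ratio $r$, so does the mixture, and its efficiency is continuous in the mixing weight. An erasure channel attains $\rho=r$. The values of $E$ therefore form a nonempty interval.

Fix $t$. Let $\mathcal C$ be the convex set of points
$$(x,y)=\bigl(\mathbb EB(P)-r\,\mathbb EB(Q),\ \mathbb EA(P)-t\,\mathbb EA(Q)\bigr)$$
given by posterior pairs. The constant pair gives $(0,0)$. By Proposition 1, $t$ is a lower bound for the interval if and only if $y\ge0$ at all points of $\mathcal C$ with $x=0$.

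Suppose this holds. The set $\mathcal C$ has points with $x>0$, from $P=Q$, and points with $x<0$, from $P=\mu$. Mix any two points with $x_-<0<x_+$ so that $x=0$. This gives $y_-/x_-\le y_+/x_+$. Some real $\nu$ lies between these two families of slopes, and then $y\ge\nu x$ on $\mathcal C$. Conversely, such an inequality gives $y\ge0$ when $x=0$.

Thus $t$ is a lower bound if and only if, for some $\nu$,
$$\mathbb E(tA-\nu rB)(Q)\le\mathbb E(A-\nu B)(P)\quad\text{for all posterior pairs.}\tag{A.1}$$

The inequality $\operatorname{cav}(tA-\nu rB)\le A-\nu B$ implies (A.1), by conditioning on $P$. For the converse, let $Q_0$ be $K$-valued with mean $p$. Take $(P,Q)=(p,Q_0)$ with probability $\epsilon$, and otherwise take
$$P=Q=\mu-\tfrac{\epsilon}{1-\epsilon}(p-\mu).$$
For small $\epsilon$ this is a posterior pair. Its second branch contributes $o(\epsilon)$ to each side of (A.1). Dividing by $\epsilon$ and letting $\epsilon\to0$ gives
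$$\mathbb E(tA-\nu rB)(Q_0)\le(A-\nu B)(p).$$
This is the envelope inequality, so the formula for $E_-$ follows. Replacing $y$ by $-y$ gives the formula for $E_+$.

**Part (ii).** We have
$$\frac{\operatorname{odds}E}{\operatorname{odds}\rho}=\frac{\mathcal S(Z)}{I(Z;Y)}\Big/\frac{\mathcal S(X)-\mathcal S(Z)}{I(X;Y)-I(Z;Y)}.$$
The first fraction lies in $[\alpha,\beta]$. The second lies in $[\lambda,\Lambda]$, as one sees by applying the definition of $\chi$ to the conditional law of $p_X$ given $Z$. This proves (2.1).

For optimality, fix $p\ne\mu$ and a nonconstant $Q_0$ with mean $q$. Take $(P,Q)=(p,p)$ with probability $\epsilon$, and $(P,Q)=(q,Q_0)$ with probability $\epsilon^2$. Otherwise let $P=Q$ be the point $\mu+O(\epsilon)$ that makes the overall mean $\mu$.

The first fraction tends to $A(p)/B(p)$, and the second equals $\chi(Q_0)$. Since $p$ and $Q_0$ can be chosen independently, both ends of (2.1) are approached. ∎

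### A.2 Proof of Theorem 2

All expectations are under $P_0$. The identity $\ell_h-1=2(\sqrt{\ell_h}-1)+(\sqrt{\ell_h}-1)^2$ gives
$$\|\ell_h-1-h^\top\dot\ell\|_{L^1}=o(|h|).\tag{A.2}$$

**(a) implies (b).** Take any nonzero $h_n\to0$ and any channels $\varphi_n$, with outputs $Z_n$. Write $h_n=\epsilon_nv_n$ with $\epsilon_n=|h_n|$. Passing to a subsequence, we may assume $v_n\to v$.

By (A.2), $F_n=f(\ell_{h_n})/\epsilon_n^2\geq0$ tends to $(v^\top\dot\ell)^2$ in probability. Condition (a) says
$$\mathbb EF_n+f'(\infty)\sigma_{h_n}/\epsilon_n^2\to\mathbb E(v^\top\dot\ell)^2.$$
By Fatou's lemma the second term tends to zero. By Scheffé's lemma $F_n$ then converges in $L^1$. After dropping finitely many terms, $(F_n)$ is uniformly integrable.

Put $\bar\ell_n=\mathbb E[\ell_{h_n}\mid Z_n]$ and $\zeta_n=\mathbb E[v_n^\top\dot\ell\mid Z_n]$. By (A.2), $(\bar\ell_n-1)/\epsilon_n-\zeta_n\to0$ in $L^1$. Since $\zeta_n$ is bounded in $L^2$,
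$$f(\bar\ell_n)/\epsilon_n^2-\zeta_n^2\to0\quad\text{in probability.}\tag{A.3}$$
By Jensen's inequality, the two terms are at most $\mathbb E[F_n\mid Z_n]$ and $\mathbb E[|\dot\ell|^2\mid Z_n]$. Conditional expectations of a uniformly integrable family are uniformly integrable. Hence (A.3) holds in $L^1$.

Under $P_{h_n}$, the law of $Z_n$ is the measure with density $\bar\ell_n$ plus a measure of mass $\sigma_{h_n}$. Since $f(x+y)\le f(x)+f'(\infty)y$ for $x,y\ge0$,
$$\mathcal S_{h_n}(\varphi_n)\le\mathbb Ef(\bar\ell_n)+f'(\infty)\sigma_{h_n}=\epsilon_n^2\bigl(\mathbb E\zeta_n^2+o(1)\bigr).$$

For the lower bound, let $\tilde\ell_n$ be the density of the absolutely continuous part of that law. Then $\|\tilde\ell_n-\bar\ell_n\|_{L^1}\le\sigma_{h_n}$, so (A.3) also holds with $\tilde\ell_n$. The negative part of that difference is at most $\zeta_n^2$, so it tends to zero in $L^1$. Thus
$$\mathcal S_{h_n}(\varphi_n)\ge\mathbb Ef(\tilde\ell_n)\ge\epsilon_n^2\bigl(\mathbb E\zeta_n^2-o(1)\bigr).$$
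Finally, $\epsilon_n^2\,\mathbb E\zeta_n^2=h_n^\top\mathcal I_{\varphi_n}h_n$. The sequences were arbitrary, so (b) follows.

**(b) implies (c).** Divide by the expansion for the identity channel, using $0\preceq\mathcal I_\varphi\preceq\mathcal I$ and $\mathcal I\succ0$.

**(c) implies (a).** Approximating $\dot\ell$ in $L^2$ by simple functions gives a finite partition $\varphi$ with $\mathcal I_\varphi\succ0$. We may assume that every cell has positive $P_0$-probability. Applying (A.2) to each cell gives $\mathcal S_h(\varphi)=h^\top\mathcal I_\varphi h+o(|h|^2)$. The Fisher ratio of $\varphi$ is bounded away from zero. Hence (c) and $\mathcal S_h(\mathrm{id})=\mathcal S_h(\varphi)/E_h(\varphi)$ give (a).

**The last assertion.** In this case $f'(\infty)<\infty$, and $F_n$ is dominated by a multiple of $(\sqrt{\ell_{h_n}}-1)^2/\epsilon_n^2$, which converges in $L^1$. So $F_n$ converges in $L^1$, and (a) holds. ∎

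## Appendix B. Proofs of Section 2.3

**Notation.** Let $\psi(t)=t\log t-t+1$. Then
$$(\sqrt t-1)^2\le\psi(t)\le\min\{(t-1)^2,\ |t-1|^{3/2}\}.\tag{B.1}$$
The lower bound follows from $\log\sqrt t\ge1-1/\sqrt t$. The upper bounds follow from $\log t\le t-1$ and, for $t\ge1$, from $\psi(t)\le(t-1)\log t\le(t-1)^{3/2}$.

We have $I=\sum_jI_j$, where
$$I_j=\mathbb E\,\mu_j\psi(p_{X,j}/\mu_j),\qquad0\le I_j\le\mu_j\log(1/\mu_j).$$
A ball of radius $R$ in $\mathbb R^m$ has volume at most $(2\pi eR^2/m)^{m/2}\le(4.2R/\sqrt m)^m$. We write $\mathbf 1$ for the all-ones vector and put
$$\tau=\frac1d\log\Bigl(1+\frac ML\Bigr),\qquad\text{so that }\Gamma=e^{2\tau}-1.$$

### B.1 Proof of Proposition 2

*The channel.* Let $H=|\sqrt{p_X}-\sqrt\mu|$, with coordinatewise square roots. Then $H\le\sqrt2$, and $\mathbb EH^2\le I$ by (B.1).

Put $r_i=2^i\sqrt I$ for $i\ge0$, and let $i(X)$ be the least $i$ with $H\le r_i$. This index takes at most $\max\{1,2+\log_4(2/I)\}\le4L$ values. Also $r_{i(X)}^2\le I+4H^2$, so
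$$\mathbb E\,r_{i(X)}^2\le5I.$$

Let $\delta_i=r_i/(n\sqrt k)$. Tile $[0,\infty)^k$ by the cubes $\prod_j[a_j\delta_i,(a_j+1)\delta_i)$, with $a\in\mathbb Z_{\ge0}^k$. The output $Z$ consists of $i=i(X)$ and the index $a$ of the cube containing $\sqrt{p_X}$.

*The loss.* Put $q_j=(a_j+1)^2\delta_i^2$, a positive function of $Z$. Since $\mathbb E[p_X\mid Z]=p_Z$,
$$I-I(Z;Y)=\sum_j\mathbb E\,q_j\psi(p_{X,j}/q_j)-\sum_j\mathbb E\,q_j\psi(p_{Z,j}/q_j).$$
The second sum is nonnegative. In the first, $0\le\sqrt{q_j}-\sqrt{p_{X,j}}\le\delta_i$, so (B.1) gives
$$q_j\psi(p_{X,j}/q_j)\le\frac{(\sqrt{q_j}-\sqrt{p_{X,j}})^2(\sqrt{q_j}+\sqrt{p_{X,j}})^2}{q_j}\le4\delta_i^2.$$
Hence $I-I(Z;Y)\le4\,\mathbb Er_{i(X)}^2/n^2\le20I/n^2$.

*The number of values.* Fix $i$. Call a cube *occupied* if it contains a unit vector within distance $r_i$ of $\sqrt\mu$. Let $N$ be the number of occupied cubes.

Two occupied cubes cannot have indices $a$ and $a+t\mathbf 1$ with $t\ge1$. Indeed, every point of the second is strictly larger in each coordinate than every point of the first, and so has larger norm.

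The translates of the occupied cubes by $t\delta_i\mathbf 1$, for $t=0,\dots,n-1$, are therefore disjoint. They lie within distance $r_i+n\delta_i\sqrt k=2r_i$ of $\sqrt\mu$. Comparing volumes,
$$Nn\,\delta_i^k\le(8.4\,r_i/\sqrt k)^k,$$
so $N\le9^kn^{k-1}$. Summing over the at most $4L$ values of $i$ completes the proof. ∎

### B.2 An auxiliary lemma for few values

**Lemma 1.** There is an absolute constant $C_2\ge2$ with the following property. For every task and every integer $s$ with $1\le s\le k$, some deterministic channel with at most $C_2^sL$ values has $\rho\ge s/(576k)$.

*Proof.* Put $\kappa=\log k$. Let $C_1\ge4$ be a large absolute constant, chosen in Case 2.

**Case 1: $\kappa\le C_1(s+L)$.** Form $Y'$ by keeping the $s$ labels with the largest $I_j$ and merging any others into one label. Then $Y'$ has at most $s+1$ values, and $I'=I(X;Y')\ge sI/k$. Moreover,
$$L'=\log(e+1/I')\le L+\kappa\le(1+2C_1)sL.$$
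Apply Proposition 2 to $(X,Y')$ with $n=7$. The channel has at most $4L'9^{s+1}7^s\le C_2^sL$ values, for a suitable $C_2$. It satisfies
$$I(Z;Y)\ge I(Z;Y')\ge I'/2\ge sI/(2k).$$

**Case 2: $\kappa>C_1(s+L)$.** Here $I\ge e^{-L}\ge k^{-1/4}$, $e^s\le k^{1/4}$, and $k\ge e^{2C_1}$. Choose $C_1$ so large that every $k\ge e^{2C_1}$ satisfies
$$3\kappa\le k^{1/4},\qquad\kappa^{5/2}\le k^{1/4},\qquad5k^{1/4}\bigl(2/k+2ke^{-\kappa^2/2}\bigr)\le\tfrac1{10}.\tag{B.2}$$

*Step 1: removing rare labels.* Let $T=\{j:\mu_j\ge k^{-3/2}\}$. Then
$$\sum_{j\notin T}I_j\le\tfrac32\kappa k^{-1/2}\le I/2.$$
Define
$$V=\Bigl(\frac{p_{X,j}-\mu_j}{\sqrt{\mu_j}}\Bigr)_{j\in T},\qquad D=\sum_{j\in T}\mu_j\psi(p_{X,j}/\mu_j),\qquad R=\min\{|V|,2\kappa\}.$$
Thus $\mathbb ED\ge I/2$. By (B.1), $D\le|V|^2$. By (B.1) and Cauchy–Schwarz,
$$D\le\|p_X-\mu\|_1^{1/2}\,|V|\le\sqrt2\,|V|.$$
The definition of $T$ gives $D\le\frac32\kappa+1\le2\kappa$. These three bounds imply $D\le\sqrt2\min\{R,R^2\}$. Hence
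$$\mathbb E\min\{R,R^2\}\ge I/3.\tag{B.3}$$

*Step 2: choosing radii.* Put $a=\min\{1,\sqrt{I/6}\}$. The upper semicontinuous function $u^2\Pr(R\ge u)$ attains a maximum $w$ on $[1,2\kappa]$, say at $u^*$. Let
$$\mathcal U=\{u^*\}\cup\{2^{-i}:i\ge0,\ 2^{-i}\ge a/2\}.$$
This set has at most $3+\log_2(1/a)\le6L$ elements. Let $U$ be the largest element of $\mathcal U\cup\{0\}$ that does not exceed $R$.

If $a\le R<1$, then $U\ge R/2$. So $\mathbb E[R^2;R<1]\le I/6+4\,\mathbb EU^2$. Also,
$$\mathbb E[R;R\ge1]=\Pr(R\ge1)+\int_1^{2\kappa}\Pr(R\ge u)\,du\le2w\le2\,\mathbb EU^2.$$
With (B.3), these give $\mathbb EU^2\ge I/36$.

*Step 3: choosing directions.* Let $N=\lceil4e^s\rceil\le5k^{1/4}$. Draw independent standard Gaussian vectors $g_1,\dots,g_N$ in $\mathbb R^T$, independently of $X$. Call the draw *regular* if $|g_i|^2\le2k$ and $\|g_i\|_\infty\le\kappa$ for all $i$. By Chebyshev's inequality, the Gaussian tail bound and (B.2), it is regular with probability at least $9/10$.

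For independent standard normal variables $\zeta,\zeta'$,
$$e^{-s}=\Pr(\zeta^2+\zeta'^2\ge2s)\le4\Pr(\zeta\ge\sqrt s).$$
So for each fixed $V\ne0$, with probability at least $1-1/e$, some $i$ satisfies
$$\langle g_i,V\rangle\ge\sqrt s\,|V|.\tag{B.4}$$
Let $F$ be the event that $U>0$ and (B.4) holds for some $i$. Since $1-1/e-1/10>1/2$, Fubini's theorem gives a regular draw for which
$$\mathbb E[U^2;F]\ge\tfrac12\mathbb EU^2\ge I/72.$$
Fix this draw.

*Step 4: the channel.* On $F$, let $Z=(U,i)$, where $i$ is the least index satisfying (B.4). Off $F$, let $Z=0$. There are at most $1+6LN\le C_2^sL$ values, after enlarging $C_2$ if necessary.

On $F$, put $\gamma=U\sqrt s/(4k)$ and $\xi_j=\gamma g_{ij}/\sqrt{\mu_j}$ for $j\in T$. In all other cases put $\xi_j=0$. Each $\xi_j$ is a function of $Z$, and $|\xi_j|\le\kappa^{5/2}k^{-1/4}\le1$.

We use the convex duality bound that underlies the variational formula of [13]:
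$$\psi(t)\ge\xi t-e^\xi+1\ge\xi(t-1)-\xi^2\qquad(|\xi|\le1).$$
Together with $\mathbb E[p_X\mid Z]=p_Z$ and $|V|\ge U$, it gives
$$\begin{aligned}
I(Z;Y)&\ge\mathbb E\sum_j\bigl(\xi_j(p_{X,j}-\mu_j)-\mu_j\xi_j^2\bigr)\\
&=\mathbb E\bigl[\gamma\langle g_i,V\rangle-\gamma^2|g_i|^2;F\bigr]\\
&\ge\mathbb E\bigl[\gamma\sqrt s\,U-2k\gamma^2;F\bigr]\\
&=\frac{s}{8k}\,\mathbb E[U^2;F]\ \ge\ \frac{sI}{576k}.
\end{aligned}$$
This proves the lemma. ∎

### B.3 Proof of Theorem 3(i)

Put $x=M/L$. We first show that some channel with at most $M$ values has
$$\rho\ge c\min\{1,\tau\}.\tag{B.5}$$

If $x\ge C_2$, apply Lemma 1 with $s=\min\{k,\lfloor\log x/\log C_2\rfloor\}$. Then $C_2^sL\le M$ and $s\ge c\min\{k,\log(1+x)\}$. Since $k\le2d$, (B.5) follows.

If $x<C_2$, apply Lemma 1 with $s=1$. The channel has at most $C_2L$ values, and its information is a sum of nonnegative terms $\Pr(Z=z)B(p_z)$. If there are more than $M$ values, keep the $M-1$ with the largest terms and merge the others. This retains at least a fraction $(M-1)/(C_2L)\ge x/(2C_2)$ of the sum. So $\rho\ge cx/k$, and (B.5) follows from $x\ge\log(1+x)$.

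If $\tau\le9$, then $\Gamma\le C\min\{1,\tau\}$, and (B.5) proves the claim.

If $\tau>9$, take $n=\lfloor e^\tau/648\rfloor\ge12$ in Proposition 2. The number of values is at most
$$4L\,9^kn^d\le L(324n)^d\le L(e^\tau/2)^d\le L(e^{d\tau}-1)=M.$$
The channel satisfies $\operatorname{odds}\rho\ge n^2/20-1\ge n^2/40\ge c\,\Gamma$. ∎

### B.4 Proof of Theorem 3(ii)

*Step 1: a random direction.* Let $U$ be uniform on $[-1,1]^k$. Let $V$ be its orthogonal projection onto the $d$-dimensional space $\mathcal H=\mathbf 1^\perp$. Then $V$ is symmetric, and
$$\|V\|_\infty\le2,\qquad|V|\le\sqrt{2d},\qquad\mathbb E|V|^2=d/3.$$
For a unit vector $v\in\mathcal H$ we have $\langle v,V\rangle=\langle v,U\rangle$. Hoeffding's inequality therefore gives
$$\Pr(\langle v,V\rangle\ge u)\le e^{-u^2/2}\qquad(u\ge0).\tag{B.6}$$
Chords of the cube have length at most $2\sqrt k$, so $V$ has density at most $2^{1-k}\sqrt k\le1$ on $\mathcal H$. Thus, for all $m\in\mathcal H$ and $\epsilon>0$,
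$$\Pr(|V-m|\le\epsilon\sqrt d)\le(5\epsilon)^d.\tag{B.7}$$

*Step 2: the task.* Let $J=\lfloor\log_4(1/(288b))\rfloor\ge1$, and let $0<w\le4^{-J}$. Independently of $V$, let $R=2^{-j}$ with probability $w4^j$ for $0\le j<J$, and let $R=0$ otherwise. Define
$$X=RV,\qquad p_X=\frac1k\Bigl(\mathbf 1+\frac X4\Bigr).$$
The prior is uniform and $p_X\in K_0$. Also $\mathbb ER^2=wJ$ and $\mathbb E|X|^2=wJd/3$.

On $K_0$, the Hessian of $B$ lies between $2k/3$ and $2k$ times the identity. Hence
$$I\ge\frac k3\,\mathbb E|p_X-\mu|^2=\frac{wJd}{144k}\ge\frac w{288}.$$
At $w=4^{-J}$ this is at least $b$. Since $I$ is proportional to $w$, we can choose $w$ so that $I=b$.

Then $L\le\log(e+288\cdot4^{J+1})\le9J$. With $\tau'=d^{-1}\log(1+M/J)$, it follows that
$$\tau'\le9\tau,\qquad e^{\tau'}\le9e^\tau.\tag{B.8}$$

*Step 3: reduction to the quadratic score.* Take any channel with at most $M$ values, and put $m_z=\mathbb E[X\mid Z=z]\in\mathcal H$. Its efficiency $E_2$ for $G(p)=|p|^2$ satisfies
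$$E_2=\frac{\mathbb E|m_Z|^2}{\mathbb E|X|^2},\qquad1-E_2=\frac{\mathbb E|X-m_Z|^2}{\mathbb E|X|^2}.$$
We may assume $\rho>0$. Also $\rho<1$, because $p_X$ is not finitely valued. On $K_0$ this score has $\alpha\ge\lambda\ge1/k$ and $\Lambda\le3/k$. Theorem 1 gives
$$\operatorname{odds}\rho\le3\operatorname{odds}E_2.\tag{B.9}$$

*Step 4: the retained part.* For $y\ge0$,
$$\mathbb E|m_Z|^2=\mathbb E\bigl[2\langle m_Z,X\rangle-|m_Z|^2\bigr]\le ywJ+\sum_z\mathbb E\bigl(2\langle m_z,X\rangle-|m_z|^2-yR^2\bigr)_+.$$
Terms with $m_z=0$ vanish, as does the contribution of $R=0$. For $m_z\ne0$, put $\zeta=\langle m_z/|m_z|,V\rangle$ and $t_j=2^j|m_z|$.

Integrating (B.6) gives $\mathbb E(\zeta-u)_+\le2e^{-u^2/2}$ for $u\ge0$. The term for $z$ is therefore
$$w\sum_{j<J}2t_j\,\mathbb E\Bigl(\zeta-\frac{t_j+y/t_j}2\Bigr)_+\le4we^{-y/4}\sum_{j<J}t_je^{-t_j^2/8}\le Cwe^{-y/4}.$$
The last sum is bounded by an absolute constant because the $t_j$ form a geometric progression with ratio $2$.

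Take $y=4\log(1+M/J)$, and use $u/(1+u)\le\log(1+u)$ with $u=M/J$. This gives $\mathbb E|m_Z|^2\le CwJ\log(1+M/J)$, so
$$E_2\le C\tau'.\tag{B.10}$$

*Step 5: the lost part.* Put $\epsilon=e^{-\tau'}/120$. By (B.7), $\Pr(|V|\le\sqrt d/20)\le1/4$. If $|V|>\sqrt d/20$ and $|V-2^jm_z|\le\epsilon\sqrt d$, then
$$\frac1{40}\le\frac{2^j|m_z|}{\sqrt d}\le\frac32.$$
For each $z$, at most six integers $j$ satisfy this. Applying (B.7) to those pairs $(j,z)$ gives
$$\sum_{j<J}\Pr\Bigl(\min_z|V-2^jm_z|\le\epsilon\sqrt d\Bigr)\le\frac J4+6M(5\epsilon)^d=\frac J4+\frac{6}{24^d}\cdot\frac{M}{1+M/J}\le\frac J2.$$
Consequently,
$$\mathbb E|X-m_Z|^2\ge w\sum_{j<J}\mathbb E\min_z|V-2^jm_z|^2\ge\tfrac12wJ\epsilon^2d,$$
and so
$$1-E_2\ge c\,e^{-2\tau'}.\tag{B.11}$$

*Step 6: conclusion.* Combine (B.8)–(B.11) with $E_2\le1$. Since $1-e^{-2\tau}\ge(1-e^{-2})\min\{1,\tau\}$,
$$\operatorname{odds}\rho\le C\min\{1,\tau\}\,e^{2\tau}\le C(e^{2\tau}-1)=C\,\Gamma.$$
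This proves the theorem. ∎
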